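\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}
\title{\Large\bf A short proof of the revised pre-order principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{124mm}
{\bf Abstract.} In ``A revised pre-order principle and set-valued
Ekeland variational principle'' (arXiv:1405.1522), Qiu proved a
minimal point theorem for transitive relations and used it to derive
set-valued Ekeland variational principles (EVPs). We give a proof of
this theorem in a few lines, with no case distinctions and no
auxiliary ordering principle. One further step shows that its
monotonicity hypothesis can be deleted. Qiu's general set-valued EVP
and his EVP for r-distances then follow quickly.
\end{minipage}
\end{center}

\section*{\large\bf 1. Introduction}

In [7, Theorem 2.1], Qiu weakened one hypothesis of his pre-order
principle [6] in order to cover the EVP of Khanh and Quy [5], in which
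the generalized distance between distinct points may vanish. The
result belongs to the family of the Br\'ezis--Browder principle [1].
However, the relation need not be reflexive, and only certain
decreasing sequences are required to have lower bounds.

We know of two earlier proofs: the original one, and that of Hamel and
Z\u{a}linescu [4, Theorem 3.4 and Remark 3.1(b)], who go through an
extension of the Br\'ezis--Browder principle. Both have three stages.
First, a recursion that may or may not terminate produces a candidate
point. Next, one shows that at most one point lies below the
candidate. Finally, since the candidate need not be minimal, a
distinction of cases decides whether it must be replaced.

Here we replace these stages by a single argument. If there were no
minimal point, one strict inequality, (2.1) below, would hold at every
relevant point. This inequality keeps the recursion going, and it
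fails at a lower bound of the resulting sequence. Section 2 contains
the proof, a precise account of what it borrows, and the observation
that monotonicity is superfluous. Sections 3 and 4 give the
applications to EVPs; the proof of the principle does not depend on
them.

\section*{\large\bf 2. The revised pre-order principle}

Following [7], we call any transitive relation $\preceq$ on a nonempty
set $X$ a pre-order. A function
$\eta:X\to\mathbb R\cup\{\pm\infty\}$ is monotone if $z\preceq x$
implies $\eta(z)\le\eta(x)$. We write
$$S(x):=\{z\in X:\ z\preceq x\},\qquad
m(x):=\inf\{\eta(z):\ z\in S(x)\},$$
with $\inf\emptyset=+\infty$. By transitivity, $z\in S(x)$ implies
$S(z)\subset S(x)$, and hence $m(x)\le m(z)$.

\medskip
{\bf Theorem 2.1.} (see [7, Theorem 2.1]) {\sl Let $\eta$ be a
monotone extended real-valued function on a pre-order set
$(X,\preceq)$, and let $x_0\in X$ have $S(x_0)\ne\emptyset$. Assume:

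{\rm (A)} $m(x_0)$ is finite.

{\rm (B)} If $x\in S(x_0)$, $\eta(x)$ is finite and $z_1,z_2$ are
distinct points of $S(x)$, then $\min\{\eta(z_1),\eta(z_2)\}<\eta(x)$.

{\rm (C)} If $x_n\in S(x_{n-1})$ for all $n\ge1$ and
$\eta(x_n)-m(x_{n-1})\to0$, then the sets $S(x_n)$ have a common
point.

Then some $\hat x\in X$ satisfies

{\rm (a)} $\hat x\in S(x_0)$;

{\rm (b)} $S(\hat x)\subset\{\hat x\}$.}

\medskip
{\bf Proof.} Suppose that (b) fails at every point of $S(x_0)$. For
each $x\in S(x_0)$ there are then $v\in S(x)$ and
$w\in S(v)\setminus\{v\}$. These are distinct points of $S(x)$, so (A)
and (B) give
$$-\infty<m(x)<\eta(x)\quad
\text{for all } x\in S(x_0) \text{ with } \eta(x)<+\infty.
\eqno{(2.1)}$$
For $n=1,2,\dots$, choose $x_n\in S(x_{n-1})$ with
$$m(x_{n-1})\le\eta(x_n)<m(x_{n-1})+\frac1n.\eqno{(2.2)}$$
This is possible because $m(x_{n-1})$ is finite, by (A) for $n=1$ and
by (2.1) afterwards. By (C), some $u\in S(x_0)$ lies in every
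$S(x_n)$. Hence
$$\eta(u)\le\eta(x_n)<m(x_{n-1})+\frac1n\le m(u)+\frac1n
\quad\text{for all } n\ge1.\eqno{(2.3)}$$
Thus $\eta(u)<+\infty$ and $\eta(u)\le m(u)$, contrary to (2.1).
\hfill$\Box$

\medskip
{\bf Remark 2.1.} The choice of almost minimizers in (2.2) is the
classical device of [1]. It is used in [4, 6, 7], together with
estimates like (2.3). Arguing by contradiction from the inequality
$m<\eta$ is also known. Turinici [8, Proposition 6] proves the
Br\'ezis--Browder principle in this way, for a bounded function and a
reflexive, transitive relation under which all decreasing sequences
(in our orientation) have lower bounds. The pair $v,w$ occurs in the
last case of Qiu's proof.

The simplification comes from using that pair at the outset, at every
point of $S(x_0)$, so that the failure of (b) yields (2.1) directly.
This removes the stopping tests, the claim that $S(u)$ has at most one
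element, and the final replacement of $u$, all of which occur in both
[4] and [7]. It also removes two further steps of [4]: the restriction
to a subset on which $\eta$ is real-valued, and the intermediate
theorem giving a point below which $\eta$ is constant.

\medskip
Monotonicity was used only for the first inequality in (2.3).
Condition (B) can supply that inequality as well.

\medskip
{\bf Theorem 2.2.} {\sl Theorem 2.1 holds for every function
$\eta:X\to\mathbb R\cup\{\pm\infty\}$ satisfying {\rm (A), (B)} and
{\rm (C)}, whether monotone or not.}

\medskip
{\bf Proof.} Follow the proof above as far as the choice of $u$. As
shown there, $S(u)$ contains two distinct points; name them $v,w$ so
that $\eta(v)\le\eta(w)$. For $n\ge1$ both lie in $S(x_n)$ and
$\eta(x_n)$ is finite, so (B) gives $\eta(v)<\eta(x_n)$. Therefore
(2.3) holds with $v\in S(x_0)$ in place of $u$, which again
contradicts (2.1).\hfill$\Box$

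\medskip
{\bf Remark 2.2.} Conditions (A)--(C) do not force monotonicity, even
on $S(x_0)$. Take $X=\{0,1,2,3\}$ with the relation $<$ and $x_0=3$,
and let $\eta$ have the values $0,2,1,3$, in this order. Then (A)
holds. The only instance of (B) is $\min\{0,2\}<1$, and (C) is
vacuous. But $\eta(1)>\eta(2)$.

\medskip
{\bf Remark 2.3.} The recursive choice in the proof cannot be
dispensed with: over ZF, Theorem 2.1 implies the principle of
dependent choices. For the classical EVP [3] this implication is
known; see [2, 8]. To see it here, let $R$ be a relation on a nonempty
set such that every point has an $R$-successor, and suppose that there
is no infinite $R$-path. Let $X$ be the set of finite $R$-paths and
$x_0$ the empty path. Let $z\preceq x$ mean that $z$ properly extends
$x$, and put $\eta(x)=2^{-{\rm length}(x)}$. Then $\eta$ is monotone,
(A) and (B) hold, and (C) is vacuous. The theorem gives a finite path
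with no proper extension, which is impossible.

\section*{\large\bf 3. A general set-valued EVP with arbitrary
scalarization}

Let $X$ be a nonempty set, $Y$ a real linear space and $D\subset Y$ a
convex cone containing $0$. Let
$f:X\to2^Y\setminus\{\emptyset\}$, and let
$F_\lambda:X\times X\to2^Y\setminus\{\emptyset\}$,
$\lambda\in\Lambda$, be a family with property TI. This means that for
all $x,y,z\in X$ and $\lambda\in\Lambda$ there are $\mu,\nu\in\Lambda$
with
$$F_\mu(z,y)+F_\nu(y,x)\subset F_\lambda(z,x)+D.\eqno{(3.1)}$$
In this section, $z\preceq x$ means that
$f(x)\subset f(z)+F_\lambda(z,x)+D$ for all $\lambda\in\Lambda$, and
$S$ refers to this relation.

\medskip
{\bf Theorem 3.1.} {\sl Let $x_0\in X$ have $S(x_0)\ne\emptyset$. Let
$\xi:Y\to\mathbb R\cup\{\pm\infty\}$ be any function for which
$\eta(x):=\inf\xi(f(x))$ satisfies {\rm (A), (B)} and {\rm (C)}. Then
some $\hat x\in X$ satisfies

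{\rm (a)} $f(x_0)\subset f(\hat x)+F_\lambda(\hat x,x_0)+D$ for all
$\lambda\in\Lambda$;

{\rm (b)} for each $x\ne\hat x$ there is $\lambda\in\Lambda$ with
$f(\hat x)\not\subset f(x)+F_\lambda(x,\hat x)+D$.}

\medskip
{\bf Proof.} Transitivity is checked as in [6, Lemma 3.1]. If
$z\preceq y$, $y\preceq x$ and $\lambda,\mu,\nu$ are as in (3.1), then
$D+D\subset D$ gives
$$f(x)\subset f(z)+F_\mu(z,y)+F_\nu(y,x)+D
\subset f(z)+F_\lambda(z,x)+D.$$
So Theorem 2.2 applies, and its two conclusions are (a) and (b).
\hfill$\Box$

\medskip
{\bf Remark 3.1.} Write $f(A)$ for $\bigcup_{x\in A}f(x)$. Since
$m(x)=\inf\xi(f(S(x)))$, the conditions on $\eta$ are the assumptions
(D), (E) and (F) of [7, Theorem 3.1]. That theorem also requires $\xi$
to be $D$-monotone and the values of $F_\lambda$ to be subsets of $D$,
and much of its proof consists in deducing that $\eta$ is monotone.
By Theorem 2.2, both requirements and that verification can be
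omitted.

\section*{\large\bf 4. A set-valued EVP whose perturbation contains an
r-distance}

We recall the terminology of [7]. Throughout, $X$ is a separated
uniform space.

\medskip
{\bf Definition 4.1.} A function $p:X\times X\to[0,+\infty)$ is a
(finite-valued) r-distance if:

(i) $p(x,z)\le p(x,y)+p(y,z)$ for all $x,y,z\in X$;

(ii) $(x_n)$ is a Cauchy sequence whenever $p(x_n,x_k)\to0$ as
$k>n\to\infty$;

(iii) for each $x$, at most one $z$ satisfies $p(x,z)=0$.

\medskip
Let $Y$, $D$ and $f$ be as in Section 3. Given an r-distance $p$ and a
nonempty convex set $H\subset D$, put
$$S(x):=\{z\in X:\ f(x)\subset f(z)+p(x,z)H+D\}.$$

{\bf Definition 4.2.} Fix $x\in X$ and consider the sequences
$(x_n)\subset S(x)$ with $S(x_{n+1})\subset S(x_n)\subset S(x)$ for
all $n$. The space $X$ is $S(x)$-dynamically complete if every Cauchy
sequence of this kind converges. The set $S(x)$ is dynamically closed
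if it contains the limit of every convergent sequence of this kind.

\medskip
{\bf Theorem 4.1.} (see [7, Theorems 4.1 and 4.2]) {\sl Assume that
$S(x_0)\ne\emptyset$, that $X$ is $S(x_0)$-dynamically complete, and
that $S(x)$ is dynamically closed for each $x\in S(x_0)$. Let $\xi$ be
a linear functional on $Y$ that is nonnegative on $D$, is bounded
below on $f(S(x_0))$, and satisfies $\alpha:=\inf\xi(H)>0$. Then some
$\hat x\in X$ satisfies

{\rm (a)} $f(x_0)\subset f(\hat x)+p(x_0,\hat x)H+D$;

{\rm (b)} $f(\hat x)\not\subset f(x)+p(\hat x,x)H+D$ for every
$x\ne\hat x$.}

\medskip
{\bf Proof.} As in [7], we apply Theorem 3.1 to the single map
$F(z,x):=p(x,z)H$. Property TI follows from (i), because
$sH+tH=(s+t)H\subset rH+D$ whenever $s,t\ge0$ and $0\le r\le s+t$.

The function $\eta(x)=\inf\xi(f(x))$ is finite and bounded below on
$S(x_0)$, so (A) holds. Applying $\xi$ to the inclusion that defines
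$S(x)$ gives
$$\alpha\,p(x,z)\le\eta(x)-\eta(z)\qquad
(x\in S(x_0),\ z\in S(x)).\eqno{(4.1)}$$
Together with (iii), this yields (B).

Let $(x_n)$ be as in (C). For $k>n\ge1$ we have
$x_k\in S(x_n)\subset S(x_{n-1})$, so (4.1) gives
$$\alpha\,p(x_n,x_k)\le\eta(x_n)-m(x_{n-1})\to0\quad(n\to\infty).$$
By (ii) and dynamical completeness, $(x_n)$ converges to some $u$. For
each $n\ge1$, dynamical closedness of $S(x_n)$, applied to
$(x_k)_{k>n}$, gives $u\in S(x_n)$. Hence (C) holds, and Theorem 3.1
gives (a) and (b).\hfill$\Box$

\bigskip
\noindent{\bf References}
\begin{description}
\small
\item{[1]} H. Br\'ezis, F. E. Browder, A general principle on ordered
sets in nonlinear functional analysis, Adv. Math., 21 (1976),
355--364.

\item{[2]} N. Brunner, Topologische Maximalprinzipien, Z. Math. Logik
Grundlag. Math., 33 (1987), 135--139.

\item{[3]} I. Ekeland, On the variational principle, J. Math. Anal.
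Appl., 47 (1974), 324--353.

\item{[4]} A. H. Hamel, C. Z\u{a}linescu, Minimal element theorems
revisited, arXiv:1805.12193.

\item{[5]} P. Q. Khanh, D. N. Quy, On generalized Ekeland's
variational principle and equivalent formulations for set-valued
mappings, J. Glob. Optim., 49 (2011), 381--396.

\item{[6]} J. H. Qiu, A pre-order principle and set-valued Ekeland
variational principle, arXiv:1311.4951.

\item{[7]} J. H. Qiu, A revised pre-order principle and set-valued
Ekeland variational principle, arXiv:1405.1522.

\item{[8]} M. Turinici, Gauge Brezis--Browder principles and dependent
choice, arXiv:1302.5415.
\end{description}
\end{document}
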